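# ON THE EXISTENCE OF THE CENTRAL SUBSPACE FOR A GENERAL ELLIPTICAL PREDICTOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Second-order inverse regression has been extended to non-normal elliptical predictors on the understanding that its target, the central subspace, exists. We determine when it does, for a $p$-dimensional elliptical predictor with no atom at its center and a structural dimension $d\le p-2$. No density or moment is assumed. The answer depends only on the closure of the support of the squared radius under the operation $(s,s')\mapsto 2s-s'$, $s<s'$. For $d\ge2$, every regression has a central subspace if and only if this closure has no gap; for $d=1$, a weaker condition is necessary and sufficient. The subspace of minimum dimension is always unique when $p>2d$, and we give exact conditions when $p\le 2d$. If the support is unbounded and its growth ratio is below the golden ratio, then existence can fail only when its tail lies in an arithmetic progression, and the golden ratio is best possible. A radius without atoms guarantees existence for every $d$. In the quadratic variance ellipticity family, the uniform distribution on a sphere is the only exception.

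*Key words and phrases:* Central mean subspace, central subspace, elliptical distribution, Fine–Wilf theorem, identifiability, quadratic variance ellipticity family.

## 1. Introduction

Sufficient dimension reduction replaces a $p$-dimensional predictor $X$ by a projection that retains its information about a response $Y$. With $\Pi(\mathcal S)$ the orthogonal projection onto $\mathcal S\subseteq\mathbb R^p$, we call $\mathcal S$ a dimension reduction subspace if

$$Y\perp\!\!\!\perp X\mid \Pi(\mathcal S)X. \tag{1.1}$$

When only the mean is of interest, (1.1) is replaced by

$$E(Y|X)=E\{Y|\Pi(\mathcal S)X\}. \tag{1.2}$$

The smallest dimension $d$ of such a subspace is the structural dimension, and a subspace attaining it is a minimum subspace. If one dimension reduction subspace lies in all the others, it is the central subspace (Cook (1998)) or, under (1.2), the central mean subspace (Cook and Li (2002)). Our results hold under either definition, and we use the first name for both.

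Luo (2018) adjusted principal Hessian directions and directional regression to a class of non-normal predictors, the quadratic variance ellipticity family. The existence of the target is taken there from general sufficient conditions. However, the family includes the uniform distribution on the sphere $\|x\|^2=p$, under which the first simulation model of that paper can be written in two ways:

$$Y=X_1^2+X_2^2+\varepsilon=p-(X_3^2+\cdots+X_p^2)+\varepsilon .$$

Two complementary subspaces are then sufficient, and there is no central subspace. Nor is this peculiar to the sphere. If $\|X\|^2$ is integer valued, then

$$\cos(2\pi X_1^2)=\cos\{2\pi(X_2^2+\cdots+X_p^2)\}.$$

This raises the question that we study: for which elliptical predictors is the target of inverse regression well defined?

Cook (1998) proved existence when $X$ has a positive density on a convex set, and Yin, Li and Cook (2008) weakened the condition on that set. Existence amounts to an intersection property of conditional independence. Peters (2015) characterized this property for continuous densities. Berti, Pratelli and Rigo (2008) gave abstract criteria for a pair of $\sigma$-fields, which do not indicate which radial laws meet them. The closest work is Luo, Wang and Tsai (2009). For a predictor projected onto one sphere, they characterized the responses that have a central subspace, and otherwise worked with a minimum subspace. We know of no earlier characterization for a general radial law.

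In this paper, we give necessary and sufficient conditions on the radial law, both for existence and for uniqueness of the minimum subspace, whenever $1\le d\le p-2$. For $d=p-1$ our answer is partial. The conditions are arithmetic, and several ideas behind them come from combinatorics on words. The reflection step is the Euclidean reduction underlying the periodicity theorem of Fine and Wilf (1965) and its extension by Tijdeman and Zamboni (2003). Our counterexamples imitate the palindromic closure of de Luca (1997). The golden ratio in Section 5 is the counterpart of the theorem of Fischler (2006) on palindromic prefixes. We prove the continuous versions that we need.

Section 2 treats the minimum subspace, and Section 3 gives the criteria. Sections 4 and 5 make them explicit for continuous, bounded and unbounded radii. Section 6 returns to the quadratic variance ellipticity family. Proofs are in the Appendix.

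## 2. The Minimum Subspace

The problem is affine invariant, so we take $X$ to be spherical: $X/\|X\|$ is uniform on the unit sphere in $\mathbb R^p$, $p\ge2$, and is independent of $\|X\|$. We assume throughout that $P(X=0)=0$. A nondegenerate atom at the origin destroys existence at once, since $I(X=0)$ is then almost surely a function of every nonzero projection. Let $\nu$ be the law of $\|X\|^2$, let $D$ be the part of its support in $(0,\infty)$, and let $\omega=\sup D\in(0,\infty]$.

We consider two properties of the law of $X$.

- $(\mathrm E_d)$: every response with structural dimension $d$ has a central subspace.
- $(\mathrm U_d)$: every response with structural dimension $d$ has only one minimum subspace.

The first implies the second. The second is what an estimator with known $d$ needs in order to have a target. Spherical symmetry leaves only one way for either to fail.

**Theorem 1.** *Let $\mathcal S$ be a minimum subspace of dimension $d\le p-2$. Then every dimension reduction subspace contains $\mathcal S$ or contains $\mathcal S^\perp$. In particular, $(\mathrm U_d)$ holds for every radial law when $p>2d$.*

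This extends to all radial laws the picture developed for a single sphere by Luo, Wang and Tsai (2009). The inequality $p>2d$ is also the one under which Luo (2018) places the leading eigenvector of the kernel matrix in the target. It therefore has a meaning that does not depend on any method.

## 3. The Reflection Closure

Call $A\subseteq(0,\infty)$ *reflective* if it is closed in $(0,\infty)$ and

$$s,s'\in A,\quad s<s'<2s\quad\Longrightarrow\quad 2s-s'\in A. \tag{3.1}$$

That is, a point of $A$ may be reflected in any smaller point of $A$, provided the result is positive. Intersections of reflective sets are reflective, so there is a smallest reflective set $C$ containing $D$. We call it the *reflection closure*. Its supremum is $\omega$. Consider the conditions

- (C1): $C$ meets $[t/2,t]$ for every $t\in(0,\omega)$;
- (C2): $C$ contains $(0,\omega)$.

Clearly (C2) implies (C1), and neither is affected by rescaling $X$.

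**Theorem 2.** *Let $1\le d\le p-2$.*

*(a) If $d=1$, then $(\mathrm E_d)$ is equivalent to (C1). If $d\ge2$, it is equivalent to (C2).*

*(b) If $p=2d$, then $(\mathrm U_d)$ is equivalent to (C1). If $p<2d$, it is equivalent to (C2).*

Together with Theorem 1, this settles both properties for all $d\le p-2$. Only the support of the radius matters, and not the probabilities placed on it.

The two conditions arise as follows. By Theorem 1, a second subspace must contain $\mathcal S^\perp$. We show that the regression then depends on two orthogonal blocks of $X$ only through their squared lengths, and that either length can be traded for the other. This gives the equation

$$g(u)=h(s-u)\quad\text{for almost every }u\in(0,s), \tag{3.2}$$

for each possible value $s$ of the sum of the two squared lengths. The values of $s$ that satisfy (3.2) form a reflective set, and (C1) is exactly the condition under which all solutions are constant. If the two subspaces share some directions, then conditioning on them shifts $D$ to the left by an arbitrary amount. Requiring (C1) after every such shift gives (C2).

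## 4. Continuous and Bounded Radii

For the predictors met most often, the criterion can be read off directly and the restriction on $d$ can be removed.

**Theorem 3.** *(a) If the accumulation points of $D$ have supremum $\omega$, then (C2) holds and every response has a central subspace, whatever its structural dimension. This is so whenever $\|X\|$ has no atoms.*

*(b) If $p\ge3$ and $X$ is bounded, then every response has a central subspace if and only if $\omega$ is not an isolated point of $D$.*

Part (a) needs neither a density nor a connected support. It covers any arrangement of spherical shells with a continuous radius, and also a radius with the Cantor distribution. Part (b) shows how local the obstruction is. Adding an arbitrarily small mass on an outer sphere to the uniform distribution in a ball destroys existence for some responses, while adding any mass on an inner sphere does not.

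## 5. Unbounded Radii and the Golden Ratio

Now let $\omega=\infty$, and define the growth ratio of $D$ by

$$q=\limsup_{t\to\infty}\ t^{-1}\min\{s\in D:s\ge t\}.$$

If $D=\{s_1<s_2<\cdots\}$, then $q=\limsup_j s_{j+1}/s_j$. A *tail* of $D$ is a set $D\cap(c,\infty)$. Write $\varphi=(1+\sqrt5)/2$.

**Theorem 4.** *Suppose $\omega=\infty$.*

*(a) If $q<2$ and (C2) fails, then a tail of $D$ lies in a finitely generated additive subgroup of $\mathbb R$.*

*(b) If $q<\varphi$, then (C2) fails if and only if a tail of $D$ lies in an arithmetic progression.*

*Both statements are false if the strict bound on $q$ is replaced by equality.*

Thus, below the golden ratio, the cosine example of Section 1 displays the only obstruction when $d\le p-2$. At the golden ratio a nonperiodic one appears.

**Example 1.** Let $D=\{\varphi^j:j\ge0\}$. Since $2\varphi^j-\varphi^{j+1}=\varphi^{j-2}$ and $\varphi^2>2$, we have $C=\{\varphi^j:j\in\mathbb Z\}$. Hence (C1) holds and (C2) fails. For $p\ge4$, every single-index regression has a central subspace, but some regression with two indices has none. The same is true with just three spheres, $D=\{1,\varphi,\varphi^2\}$, for which $C=\{\varphi^j:j\le2\}$.

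**Example 2.** Let $D=\{q^j:j\ge0\}$ with $q>1$. If a tail lies in a finitely generated group, then the group generated by that tail is finitely generated and stable under multiplication by $q$, so $q$ is an algebraic integer. If a tail lies in an arithmetic progression, then $q$ is also rational, and hence an integer. If $q\ge2$, then $C=D$. With Theorem 4, this gives the last four rows of Table 1.

Table 1. The two conditions for several supports of $\|X\|^2$.

| support $D$ | (C1) | (C2) |
|---|---|---|
| no isolated points | yes | yes |
| one or two points | no | no |
| $\{1,\varphi,\varphi^2\}$ | yes | no |
| positive integers | no | no |
| $\{q^j\}$, $1<q<\varphi$ | yes | yes |
| $\{q^j\}$, $q=\varphi$ | yes | no |
| $\{q^j\}$, $\varphi<q<2$, $q$ not an algebraic integer | yes | yes |
| $\{q^j\}$, $q\ge2$ | no | no |

We have not determined whether (C2) implies $(\mathrm E_{p-1})$ when $D$ is unbounded and has a discrete tail. In that case two sufficient hyperplanes may meet obliquely, and (3.2) is replaced by a nonlinear equation.

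## 6. The Quadratic Variance Ellipticity Family

Let $X$ have identity covariance matrix and finite fourth moments, and fix $1\le d_0<p$. By Theorem 1 of Luo (2018), $X$ belongs to this family when

$$\mathrm{var}(\gamma^{\mathsf T}X|\beta^{\mathsf T}X)=1-d_0\delta+\delta\|\beta^{\mathsf T}X\|^2 \tag{6.1}$$

for orthonormal $(\beta,\gamma)\in\mathbb R^{p\times(d_0+1)}$, where $-1/(p-d_0)\le\delta<1/(d_0+2)$.

**Theorem 5.** *Under (6.1), every response has a central subspace if and only if $\delta>-1/(p-d_0)$, that is, if and only if $X$ is not uniform on a sphere.*

The proof identifies the members of the family by a standard calculation, for which we claim no novelty. They are the sphere, the Pearson Type II, the normal, and the multivariate $t$ distributions. In particular, the $t$ distribution with more than four degrees of freedom satisfies (6.1), although Section 2 of Luo (2018) lists it as excluded.

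Models I–III in Section 7 of that paper depend on $X_1$ only through $X_1^2$. On the sphere, $(X_2,\ldots,X_p)$ is therefore sufficient in each of them, and none has a central subspace. The reported comparisons remain meaningful by Theorem 1: there $d\le2$ and $p\ge6$, so the minimum subspace is unique.

This protection ends at $p=2d$. For Model I on the sphere in $\mathbb R^4$, the kernel matrix of principal Hessian directions is proportional to $\mathrm{diag}(1,1,-1,-1)$, and $\delta=-1/2$. Both pairs of equal eigenvalues solve the selection equation (3.1) of Luo (2018), and both correspond to minimum subspaces. The uniqueness assumed there cannot be restored by any other criterion.

## Appendix

Let $f:\mathbb R^p\to[0,1]$ be obtained by applying a Borel injection to the conditional law of $Y$ given $X$ or, under (1.2), to $E(Y|X)$. Then $\mathcal S$ is a dimension reduction subspace if and only if $f(X)$ is almost surely a function of $\Pi(\mathcal S)X$. In that case we call $\mathcal S^\perp$ *inactive*. Subspaces of an inactive subspace are inactive.

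For a subspace $\mathcal E$, write $X_{\mathcal E}=\Pi(\mathcal E)X$, and let $O(\mathcal E)$ be the group of orthogonal maps that fix $\mathcal E^\perp$ pointwise. Let

$$\mathbb G=\{O\text{ orthogonal}: f(OX)=f(X)\text{ a.s.}\}.$$

This is a group because $X$ is spherical, and it contains $O(\mathcal E)$ whenever $\mathcal E$ is inactive.

We use two consequences of sphericity. First, let $\mathcal Z\ne\mathbb R^p$ be a subspace. Given $X_{\mathcal Z}$ and $\|X\|$, the component $X_{\mathcal Z^\perp}$ is uniform on a sphere. Second, if also $\mathcal Z\neq\{0\}$, then $\|X_{\mathcal Z}\|^2/\|X\|^2$ has a Beta distribution and is independent of $\|X\|$. It follows that, for almost every value $z$ of $X_{\mathcal Z}$,

$$\text{the law of }\|X\|^2\text{ given }X_{\mathcal Z}=z\text{ is equivalent to }\nu\text{ restricted to }(\|z\|^2,\infty). \tag{A.1}$$

This also holds, trivially, for $\mathcal Z=\{0\}$.

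**Lemma 1.** *If $\mathcal E$ and $\mathcal F$ are inactive and not orthogonal, and $\dim\mathcal E\ge2$, then $\mathcal E+\mathcal F$ is inactive.*

*Proof.* The space $\mathcal F$ has a basis of unit vectors none of which is orthogonal to $\mathcal E$. Adding them one at a time, we may assume that $\mathcal F$ is spanned by one such vector $w\notin\mathcal E$. Let $\mathcal N=\mathcal E+\mathcal F$, and let $e$ be a unit normal to $\mathcal E$ in $\mathcal N$. The group $\mathbb G\cap O(\mathcal N)$ contains $O(\mathcal E)$, which is the stabilizer of $e$ in $O(\mathcal N)$. It also contains the reflection along $w$. Since $0<|w^{\mathsf T}e|<1$, this reflection moves $e$ through an angle $\theta\in(0,\pi)$.

Hence the orbit of $e$ contains, with each of its points $x$, all unit vectors of $\mathcal N$ at angle $\theta$ from $x$. Because $\dim\mathcal N\ge3$, two such steps reach all unit vectors within angle $\min(2\theta,2\pi-2\theta)$ of $x$. The orbit is therefore the whole unit sphere of $\mathcal N$, and $\mathbb G\supseteq O(\mathcal N)$.

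Averaging over $O(\mathcal N)$ gives $f(X)=k(X_{\mathcal N^\perp},\|X_{\mathcal N}\|)$ a.s. for some $k$. Since $\mathcal E$ is inactive, also $f(X)=g(X_{\mathcal N^\perp},e^{\mathsf T}X)$ a.s. for some $g$. Given $X_{\mathcal N^\perp}=z$ and $\|X_{\mathcal N}\|=r>0$, the variable $e^{\mathsf T}X$ has a positive density on $(-r,r)$. So, for almost every $(z,r)$, we have $g(z,\cdot)=k(z,r)$ almost everywhere on $(-r,r)$. Any two of these intervals overlap, so $k(z,r)$ is almost surely free of $r$. $\square$

*Proof of Theorem* 1. Let $\mathcal T$ be a dimension reduction subspace, and put $\mathcal E=\mathcal S^\perp$ and $\mathcal F=\mathcal T^\perp$. If $\mathcal F\perp\mathcal E$, then $\mathcal T\supseteq\mathcal S^\perp$. Otherwise $\mathcal E+\mathcal F$ is inactive by Lemma 1. As $\mathcal E$ has the largest dimension among inactive subspaces, $\mathcal F\subseteq\mathcal E$, that is, $\mathcal T\supseteq\mathcal S$.

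If $p>2d$ and $d\ge1$, then $d\le p-2$, and a $d$-dimensional $\mathcal T$ cannot contain $\mathcal S^\perp$. The case $d=0$ is trivial. $\square$

A *gap* of a reflective set $A$ is an interval $(s,s')$ that misses $A$, with $0\le s<s'$ and $s'\in A$. Thus (C2) fails exactly when $C$ has a gap. We say that $A$ is *doubling* if it meets $[t/2,t]$ for every $t\in(0,\sup A)$. For bounded Borel functions $g$ and $h$ on $(0,\infty)$, let $A(g,h)$ be the set of $s>0$ that satisfy (3.2).

**Lemma 2.** *Let $A$ be a nonempty reflective set.*

*(a) For $c>0$, the sets $(0,c]\cup(c+A)$ and $A_c=\{s-c:s\in A,\ s>c\}$ are reflective.*

*(b) If $(s,s')$ is a gap of $A$, then distinct points of $A\cap[s',\infty)$ are at least $s'-s$ apart.*

*(c) $A(g,h)$ is reflective.*

*(d) If $A$ is doubling and $A\subseteq A(g,h)$, then $g$ is almost everywhere constant on $(0,\sup A)$.*

*(e) If $A$ is not doubling, then there is a $\{0,1\}$-valued $g$ with $A\subseteq A(g,g)$ that is not almost everywhere constant on $(0,\sup A)$.*

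*Proof.* Part (a) holds because the operation in (3.1) commutes with translations and only produces smaller points.

For (b), suppose $t<t'$ lie in $A\cap[s',\infty)$ and $t'-t<s'-s$. By (3.1), all positive terms of the progression $t',t,2t-t',\ldots$ lie in $A$. The first term below $s'$ falls in the gap, a contradiction.

For (c), the integral $\int_0^s|g(u)-h(s-u)|\,du$ is continuous in $s$, by continuity of translation in $L^1$. So $A(g,h)$ is closed. If $s<s'$ both belong to it, then

$$g(u)=h(s-u)=g(u+s'-s)\quad\text{for almost every }u\in(0,s). \tag{A.2}$$

When $u<2s-s'$, we have $u+s'-s<s$, so the last term equals $h(2s-s'-u)$. This proves (3.1).

For (d), first note that $A$ meets $[s/2,s)$ for each $s\in A$. This follows by letting $t\uparrow s$ in the doubling property and using closedness. Fix $s_0\in A$, and let $s_{j+1}$ be the smallest point of $A\cap[s_j/2,s_j)$. Then $s_j\downarrow0$. Indeed, a positive limit would belong to $A\cap[s_j/2,s_j)$ for large $j$ and be smaller than $s_{j+1}$.

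By (A.2), the interval $[0,s_j]$ is covered by the two intervals $[0,s_{j+1}]$ and $[s_j-s_{j+1},s_j]$, on each of which $g$ is a translate of its restriction to $[0,s_{j+1}]$, up to null sets. By induction, every $x\in(0,s_0)$ lies in an interval of length $s_j$ on which $g$ is a translate of its restriction to $[0,s_j]$. At every Lebesgue point $x$ of $g$, therefore,

$$g(x)=\lim_{j\to\infty}s_j^{-1}\int_0^{s_j}g(u)\,du .$$

The right-hand side is free of $x$. As $s_0\in A$ is arbitrary, (d) follows.

For (e), choose $t<\sup A$ such that $[t/2,t]$ misses $A$. Let $s_1$ be the first point of $A$ above $t$. Let $s_0$ be the last point of $A$ below $t/2$, or zero if there is none. Then $s_1>2s_0$. By (b), the points of $A$ from $s_1$ on form a finite or divergent sequence $s_1<s_2<\cdots$.

On $(0,s_1)$, let $g$ be the indicator of a short interval centered at $s_1/2$ and lying strictly inside $(s_0,s_1-s_0)$. Say that $s$ is *symmetric* if $g(u)=g(s-u)$ for almost every $u\in(0,s)$. Then $s_1$ is symmetric. So is every $s\le s_0$, because $g$ vanishes on $(0,s_0)$.

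Suppose $g$ is defined on $(0,s_j)$ and all points of $A$ up to $s_j$ are symmetric. For $u\in[s_j,s_{j+1})$, put $g(u)=g(s_{j+1}-u)$ if $s_{j+1}-u<s_j$, and $g(u)=0$ otherwise. To see that $s_{j+1}$ is symmetric, we need only consider those $u$ for which both $u$ and $s_{j+1}-u$ are below $s_j$. If there are any, then $s^*=2s_j-s_{j+1}$ is positive, belongs to $A$, and exceeds $s_j-u$. Using the symmetry of $s_j$, $s^*$ and $s_j$ in turn,

$$g(u)=g(s_j-u)=g(s^*-s_j+u)=g(s_{j+1}-u)$$

for almost every such $u$. This completes the induction. If $A$ is bounded, put $g=0$ from $\sup A$ on. $\square$

**Lemma 3.** *Let $\mathbb R^p=\mathcal E\oplus\mathcal F\oplus\mathcal Z$ be an orthogonal decomposition with $\mathcal E$ and $\mathcal F$ nonzero. Let (C) denote (C1) if $\mathcal Z=\{0\}$, and (C2) otherwise.*

*(a) If (C) holds and $\mathcal E$ and $\mathcal F$ are inactive, then $\mathcal E\oplus\mathcal F$ is inactive.*

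*(b) If (C) fails, then there is a binary variable $B$ that is almost surely a function of $(X_{\mathcal Z},X_{\mathcal E})$, and also of $(X_{\mathcal Z},X_{\mathcal F})$, but not of $X_{\mathcal Z}$ alone.*

*Proof.* For (a), $f(X)$ is a function of $(X_{\mathcal Z},X_{\mathcal F})$ and is invariant under $O(\mathcal F)$. The same holds with $\mathcal E$ in place of $\mathcal F$. Averaging over these groups gives

$$f(X)=g(X_{\mathcal Z},\|X_{\mathcal F}\|^2)=h(X_{\mathcal Z},\|X_{\mathcal E}\|^2)\quad\text{a.s.}$$

Condition on $X_{\mathcal Z}=z$, and put $c=\|z\|^2$. Given also $\|X\|^2=s$, the two squared lengths sum to $s-c$, and each has a positive density on $(0,s-c)$. By (A.1), for almost every $z$, the set $A=A\{g(z,\cdot),h(z,\cdot)\}$ contains $s-c$ for $\nu$-almost every $s>c$. Being closed, it contains $s-c$ for all $s\in D$ above $c$.

By Lemma 2(a) and (c), the set $(0,c]\cup(c+A)$ is reflective. It contains $D$, and so it contains $C$. Hence $C_c\subseteq A$, where $C_0=C$. Under (C), the set $C_c$ is doubling. By Lemma 2(d), $g(z,\cdot)$ is almost everywhere constant on $(0,\omega-c)$. Thus $f(X)$ is almost surely a function of $X_{\mathcal Z}$.

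For (b), take $c=0$ if $\mathcal Z=\{0\}$, and otherwise take $c$ inside a gap of $C$. In either case $C_c$ is reflective and not doubling. Let $g$ be the function given for it by Lemma 2(e), and put

$$B=g(\|X_{\mathcal E}\|^2)\,I(\|X_{\mathcal Z}\|^2\ge c).$$

On the event $\|X_{\mathcal Z}\|^2\ge c$, we have, almost surely, $\|X\|^2-c\in C_c$ and $\|X_{\mathcal E}\|^2<\|X\|^2-c$. Since $\|X_{\mathcal E}\|^2$ has a density given $\|X\|$, (3.2) yields

$$B=g(\|X_{\mathcal F}\|^2+\|X_{\mathcal Z}\|^2-c)\,I(\|X_{\mathcal Z}\|^2\ge c)\quad\text{a.s.}$$

For small $\eta>0$, the function $g$ is not almost everywhere constant on $(0,\omega-c-\eta)$. The event $c\le\|X_{\mathcal Z}\|^2<c+\eta$ has positive probability. On it, by (A.1), $\|X_{\mathcal E}\|^2$ has a conditional density given $X_{\mathcal Z}$ that is positive on that interval. So $B$ is not a function of $X_{\mathcal Z}$. $\square$

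*Proof of Theorem* 2. We begin with sufficiency. Let $\mathcal S$ be a minimum subspace, and suppose that a dimension reduction subspace $\mathcal T$ does not contain it. By Theorem 1, $\mathcal E=\mathcal S^\perp$ and $\mathcal F=\mathcal T^\perp$ are orthogonal. Both are nonzero, and $\mathcal Z=\mathcal S\cap\mathcal T$ has dimension less than $d$.

Under (C2), Lemma 3(a) makes $\mathcal Z$ a dimension reduction subspace, which is impossible. If $d=1$, or if $p=2d$ and $\dim\mathcal T=d$, then $\mathcal Z=\{0\}$, and (C1) gives the same contradiction. This proves sufficiency in all four cases.

For necessity, choose an orthogonal decomposition with $\dim\mathcal E=p-d$. In part (a) take $\dim\mathcal F=1$, so that $\dim\mathcal Z=d-1$. In part (b) take $\dim\mathcal F=p-d$, so that $\dim\mathcal Z=2d-p$. In each case, the condition in the theorem is the condition (C) of Lemma 3. Suppose it fails, and let $Y\in[0,1]$ be the image of $(X_{\mathcal Z},B)$ under a Borel injection. As $Y$ is a bounded function of $X$, (1.1) and (1.2) agree. Both $\mathcal E$ and $\mathcal F$ are inactive, and their sum is not.

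It remains to check that the structural dimension is $d$. Suppose $\mathcal H$ is inactive with $\dim\mathcal H>p-d$. Changing the sign of $X_{\mathcal H}$ then leaves $Y$, and so $X_{\mathcal Z}$, almost surely unchanged. Hence $\mathcal H\subseteq\mathcal E\oplus\mathcal F$. Since $\dim\mathcal H>\dim\mathcal E\ge\dim\mathcal F$, the space $\mathcal H$ has a nonzero intersection with both $\mathcal E$ and $\mathcal F$. Two applications of Lemma 1 make $\mathcal E\oplus\mathcal F$ inactive, a contradiction.

So $\mathcal E^\perp$ is a minimum subspace, and it is not contained in the dimension reduction subspace $\mathcal F^\perp$. In part (b), $\mathcal F^\perp$ is a second minimum subspace. $\square$

*Proof of Theorem* 3. If $C$ had a gap $(s,s')$, then by Lemma 2(b) no accumulation point of $D$ would exceed $s<\omega$. So the hypothesis of (a) implies (C2). The hypothesis holds when $\nu$ has no atoms, because $D$ then has no isolated points.

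Theorem 2 covers $1\le d\le p-2$, and the cases $d=0$ and $d=p$ are trivial. For $d=p-1$, it suffices to show that two distinct inactive lines $\mathcal E$ and $\mathcal F$ span an inactive plane $\mathcal N$. If the lines are orthogonal, this is Lemma 3(a). Otherwise, let $e$ and $e'$ be their unit normals in $\mathcal N$, at an angle $\theta\in(0,\pi)$ with $\theta\ne\pi/2$.

Condition on $X_{\mathcal N^\perp}=z$, and put $c=\|z\|^2$. Then $f(X)=g(e^{\mathsf T}X)=h(e'^{\mathsf T}X)$ a.s., for bounded $g$ and $h$ that depend on $z$. By (A.1), and by continuity of dilation in $L^1$, for almost every $z$ and every $r>0$ with $r^2+c\in D$,

$$g(r\cos\alpha)=h\{r\cos(\alpha-\theta)\}\quad\text{for almost every }\alpha. \tag{A.3}$$

Let $r^2+c$ be an accumulation point of $D$, with $r>0$. Let $J$ be an open arc that avoids $0$, $\pi$, $\theta$ and $\theta+\pi$. Integrate each side of (A.3) against a smooth function of $\alpha$ with compact support in $J$. A change of variables shows that both integrals are smooth functions of the radius near $r$. They agree on a sequence of radii converging to $r$, so their derivatives agree at $r$.

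Write $G=g'(r\cos\alpha)$ and $H=h'\{r\cos(\alpha-\theta)\}$, regarded as distributions on $J$. The preceding fact, and differentiation of (A.3) in $\alpha$, give

$$G\cos\alpha=H\cos(\alpha-\theta),\qquad G\sin\alpha=H\sin(\alpha-\theta).$$

The determinant of this system is $\pm\sin\theta\ne0$, so $G=0$ on $J$. Because $\theta\ne\pi/2$, every point of $(-r,r)$ equals $r\cos\alpha$ for some $\alpha$ other than the four excluded angles. Hence $g$ is almost everywhere constant on $(-r,r)$. Letting $r^2+c$ approach $\omega$ shows that $f(X)$ is almost surely a function of $X_{\mathcal N^\perp}$. This proves (a).

In (b), sufficiency follows from (a). If $\omega$ is isolated, then $D\subseteq(0,c]\cup\{\omega\}$ for some $0<c<\omega$. This set is reflective, so (C2) fails. Apply Lemma 3(b) with $\dim\mathcal E=\dim\mathcal F=1$ and $\dim\mathcal Z=p-2\ge1$. The response $Y=B$ has two dimension reduction subspaces whose intersection is not one. $\square$

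*Proof of Theorem* 4. Suppose (C2) fails. By Lemma 2(b), the points of $C$ above a gap form a sequence $t_1<t_2<\cdots$ whose spacings are bounded away from zero. Since $C\supseteq D$, we have $\limsup_j t_{j+1}/t_j\le q$. If $q<2$, then $2t_j-t_{j+1}\to\infty$. By (3.1), for all large $j$,

$$t_{j+1}=2t_j-t_{i(j)},\qquad i(j)<j,\qquad i(j)\to\infty. \tag{A.4}$$

Thus all the $t_j$ lie in the group generated by finitely many of them, which proves (a).

If $q<\varphi$, then $1/q+1-q>0$, and so

$$m_j=t_{j-1}+t_j-t_{j+1}\to\infty .$$

Fix $j$ with $m_j\ge t_1$. Consider triples $(x,u,v)$ of positive numbers such that

$$x,\ x-u,\ x-v\in C,\qquad x-u-v=m_j .$$

By (3.1), $(t_j,\,t_j-t_{j-1},\,t_{j+1}-t_j)$ is such a triple. If $(x,u,v)$ is one and $u<v$, then so is $(x-u,u,v-u)$, because $x-2u=2(x-u)-x>m_j$ belongs to $C$. The case $v<u$ is symmetric.

This is the subtractive Euclidean algorithm on $(u,v)$. If the initial ratio $u/v$ were irrational, the algorithm would never stop and $\min(u,v)$ would tend to zero. There would then be arbitrarily close points of $C$ above $t_1$, which is impossible.

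So there is $j_0$ such that all spacings from $t_{j_0}$ on are commensurable. Choose $j_1>j_0$ such that (A.4) holds with $i(j)\ge j_0$ for $j\ge j_1$. The points $t_{j_0},\ldots,t_{j_1}$ lie in one arithmetic progression, and by (A.4) so do all later ones. Conversely, if a tail of $D$ lies in an arithmetic progression, then Lemma 2(a) gives a reflective set that contains $D$ and has a gap. This proves (b).

For sharpness of (b), take Example 1. There $q=\varphi$ and (C2) fails, while consecutive spacings have the irrational ratio $\varphi$. For sharpness of (a), take rationally independent $s_j$ with $s_{j+1}>2s_j$ and $s_{j+1}/s_j\to2$. Then $C=D$ has gaps, $q=2$, and no tail lies in a finitely generated group. $\square$

*Proof of Theorem* 5. Write the density of $\beta^{\mathsf T}X$ as $\kappa(\|y\|^2)$, and put $K(u)=\int_u^\infty\kappa(t)\,dt$. If $\|X\|^2=s$ is fixed, then $\kappa(u)\propto(s-u)_+^{(p-d_0)/2-1}$, and the conditional variance at $\|y\|^2=u$ is $(s-u)/(p-d_0)$. Their product is $K(u)/2$. This identity is preserved on mixing over $s$, so (6.1) gives

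$$K(u)=-2(1-d_0\delta+\delta u)K'(u)\quad\text{for almost every }u\in(0,\omega).$$

Hence $\kappa(u)\propto e^{-u/2}$ if $\delta=0$, and otherwise

$$\kappa(u)\propto(1-d_0\delta+\delta u)_+^{-1/(2\delta)-1}.$$

A spherical law is determined by any of its marginals. So $X$ is

- multivariate $t$ with $2-d_0+1/\delta$ degrees of freedom, if $\delta>0$;
- normal, if $\delta=0$;
- Pearson Type II with shape parameter $-1/(2\delta)-1-(p-d_0)/2>-1$, if $-1/(p-d_0)<\delta<0$;
- uniform on a sphere, if $\delta=-1/(p-d_0)$.

In the first three cases the radius has no atoms, and Theorem 3(a) applies. In the last, $Y=X_1^2$ has no central subspace. $\square$

## References

Berti, P., Pratelli, L. and Rigo, P. (2008). Trivial intersection of $\sigma$-fields and Gibbs sampling. *The Annals of Probability* **36**, 2215–2234.

Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *The Annals of Statistics* **30**, 455–474.

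de Luca, A. (1997). Sturmian words: structure, combinatorics, and their arithmetics. *Theoretical Computer Science* **183**, 45–82.

Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society* **16**, 109–114.

Fischler, S. (2006). Palindromic prefixes and episturmian words. *Journal of Combinatorial Theory, Series A* **113**, 1281–1304.

Luo, R., Wang, H. and Tsai, C.-L. (2009). Contour projected dimension reduction. *The Annals of Statistics* **37**, 3743–3778.

Luo, W. (2018). On the second-order inverse regression methods for a general type of elliptical predictors. *Statistica Sinica* **28**, 1415–1436.

Peters, J. (2015). On the intersection property of conditional independence and its application to causal discovery. *Journal of Causal Inference* **3**, 97–108.

Tijdeman, R. and Zamboni, L. (2003). Fine and Wilf words for any periods. *Indagationes Mathematicae* **14**, 135–147.

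Yin, X., Li, B. and Cook, R. D. (2008). Successive direction extraction for estimating the central subspace in a multiple-index regression. *Journal of Multivariate Analysis* **99**, 1733–1757.
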